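\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\pf}{\noindent\textbf{Proof:}\ \ }

\title{Optimal Inner-Product Estimators for Minwise Hashing\\ Have Error $(2\pi/e)^2/\ln^2 k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minwise hashing summarizes a set by $k$ hashed values. The usual estimator of the \emph{resemblance} is an inner product of two feature vectors, which is why it can be used in linear learning. When the set sizes are known, the same values give estimators of the \emph{intersection}, or equivalently the cosine similarity, with error $O(k^{-1/2})$. Those estimators are nonlinear. We ask how much accuracy is lost if they must be inner products too, and we show that the loss is exponential. Among all feature maps, of any dimension, the smallest worst-case root mean square error for the cosine is $((2\pi/e)^2+o(1))/\ln^2k$. An explicit map into $k+1$ dimensions attains it. We also find the sharp constant for every H\"older continuous dot-product kernel, including the polynomial, Gaussian and angular kernels. The lower bound, with the same constant, holds for every one-pass algorithm that tolerates repeated elements. Finally, for large sets whose sizes differ by a factor of at most $\Lambda$, the optimal error for the cosine is $\Theta(\min\{(\Lambda/k)^{1/3},\,1/\ln^2k\})$.
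\end{abstract}

\section{Introduction}

Many tasks in search, databases and machine learning depend on the overlaps between large sets, and \emph{minwise hashing}~\cite{Broder} is a common way to estimate them. Let $S_1,S_2$ be nonempty subsets of $\Omega=\{0,1,\dots,D-1\}$. Write $f_1=|S_1|$, $f_2=|S_2|$, $a=|S_1\cap S_2|$ and $U=f_1+f_2-a$. The \emph{resemblance} and the \emph{cosine} are
\[
R=\frac aU,\qquad C=\frac{a}{\sqrt{f_1f_2}}.
\]
Given independent uniform permutations $\pi_1,\dots,\pi_k$ of $\Omega$, the sketch of a set $S$ consists of the values $z_j(S)=\min\pi_j(S)$. The fraction $\hat R$ of indices $j$ with $z_j(S_1)=z_j(S_2)$ has mean $R$ and variance $R(1-R)/k$.

Once $f_1$ and $f_2$ are known, each of $R$, $a$ and $C$ determines the other two. The estimator $\hat a_==(f_1+f_2)\hat R/(1+\hat R)$ satisfies $|\hat a_=-a|\le U|\hat R-R|$, so
\begin{equation}\label{eq_nonlinear}
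E\Big(\frac{\hat a_=}{\sqrt{f_1f_2}}-C\Big)^2\le\frac{a(U-a)}{kf_1f_2}\le\frac1k.
\end{equation}
Li and K\"onig~\cite{LK11} pointed out that real sets often have very different sizes. They improved $\hat a_=$ in that situation by a maximum likelihood estimator, which also counts how often each set has the smaller minimum. Further likelihood-based estimators appear in~\cite{CKY,Ertl}.

\subsection{The Inner-Product Problem}

One motivation in~\cite{LK11} is that learning algorithms need the similarities of all pairs. A linear learner, however, needs more than an estimator. It needs one vector for each set, such that the estimates are the inner products of these vectors. The estimator $\hat R$ has this form, and that is the basis of learning with minwise hashing and $b$-bit minwise hashing~\cite{LK10,LSMK,Tripp}. The estimators of $a$ mentioned above are not given in this form. Neither are the sampling estimators of~\cite{Bessa,Daliri}, which weight a common sample by a quantity that depends on both sets. This suggests a question that, to our knowledge, has not been asked.

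\begin{quote}
\emph{How accurately can the intersection be estimated from minwise hashing, if the estimator has to be an inner product?}
\end{quote}

Let $\omega$ denote the permutations together with any other shared randomness. A \emph{minwise feature map} assigns to each set a vector $\Phi(S)$ in a real Hilbert space, as an arbitrary function of $\omega$, $z_1(S),\dots,z_k(S)$ and $|S|$. There is no limit on its dimension or its running time. The inner products of such maps are exactly the estimators that are positive semidefinite kernels on the sketches.

We treat the cosine together with the kernels derived from it. Throughout the paper,
\[
g(C)=\sum_{m\ge0}g_mC^m,\qquad g_m\ge0,\quad g(1)=1,\quad g_0<1,
\]
and $g$ is H\"older continuous on $[0,1]$. Power series with nonnegative coefficients are the dot-product kernels that are valid on spheres of every dimension~\cite{Schoenberg}. Examples are $C^d$, the Gaussian kernel $e^{\gamma(C-1)}$ of normalized vectors, and the collision probability $1-\arccos(C)/\pi$ of SimHash~\cite{Charikar}. The \emph{error} of $\Phi$ is
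\begin{equation}\label{eq_err}
\max_{S_1,S_2}\Big(E\big[\ip{\Phi(S_1)}{\Phi(S_2)}-g(C)\big]^2\Big)^{1/2},
\end{equation}
where $S_1=S_2$ is allowed. For $g(C)=C$, this is the error with which the vectors $\sqrt{|S|}\,\Phi(S)$ estimate $a$, in the units $\sqrt{f_1f_2}$ used in~(\ref{eq_nonlinear}).

\begin{theorem}\label{thm_main}
Let $\Gamma(g)=\max_{0<C\le1}\,(g(C)-g_0)\ln^2C$, and let $k\to\infty$. For every $D$ there is a minwise feature map with error at most
\[
\frac{\pi^2\,\Gamma(g)+o(1)}{\ln^2k}.
\]
If $\ln D/\ln k\to\infty$, then every minwise feature map has error at least $(\pi^2\Gamma(g)-o(1))/\ln^2k$.
\end{theorem}

For $g(C)=C^d$ the constant $\pi^2\Gamma(g)$ equals $(2\pi/(ed))^2$. In particular, to estimate the intersection with error $\varepsilon$ by an inner product,
\[
k=\exp\Big(\frac{2\pi/e+o(1)}{\sqrt\varepsilon}\Big)
\]
permutations are necessary and sufficient. In contrast, $1/\varepsilon^2$ permutations suffice for the intersection with a nonlinear estimator, and also for the resemblance with an inner product.

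The closest earlier work that we know of is by Shrivastava and Li~\cite{SL14}. They used the inequalities $C^2\le R\le C/(2-C)$ to search for large cosines by minwise hashing. Viewed as a feature map for $C$, that method has constant error. Asymmetric minwise hashing~\cite{SL15} addresses intersections with two different maps and a bound on the set sizes. Chierichetti et al.~\cite{CKPT} proved lower bounds on the multiplicative distortion with which collision probabilities can represent set similarities. Their obstruction concerns the similarity itself. Our kernels all have exact feature maps, and the obstruction comes from the sketch.

\subsection{Other Sketches, and Streams with Repeated Elements}

Random projections and feature hashing~\cite{Weinberger} do give inner products with error $O(k^{-1/2})$ for the cosine. But they count an element again each time it is inserted. Minwise hashing ignores repetitions, so that sketches of overlapping sets can be merged. We show that this property alone forces the loss.

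A \emph{$B$-bit scheme} receives a set in two parts $A$ and $A'$, which may overlap. It compresses the first part to a message $M(\omega,A)\in\{0,1\}^B$. It then represents $A\cup A'$ by a vector
\[
\mathrm{Dec}\big(\omega,\,M(\omega,A),\,A',\,|A\cup A'|\big).
\]
Thus the decoder sees the whole second part, and is told the size of the union. The error is defined as in~(\ref{eq_err}), with the maximum also taken over all ways of presenting $S_1$ and $S_2$ in two parts. Every mergeable sketch of $B$ bits gives such a scheme. So does every one-pass algorithm with $B$ bits of memory that accepts repeated elements.

\begin{theorem}\label{thm_bits}
If $B\to\infty$ and $\ln D/\ln B\to\infty$, then every $B$-bit scheme has error at least $(\pi^2\Gamma(g)-o(1))/\ln^2B$.
\end{theorem}

\begin{corollary}\label{cor_stream}
Let $\varepsilon\to0$, with $\sqrt\varepsilon\ln D\to\infty$ and $\sqrt\varepsilon\ln\ln D\to0$. Consider one-pass algorithms, with free shared randomness, that output a feature vector for the set of distinct elements of a stream. The memory needed for error $\varepsilon$ is $\exp\big((\pi\sqrt{\Gamma(g)}+o(1))/\sqrt\varepsilon\big)$ bits.
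\end{corollary}

In particular, SimHash vectors and random Fourier features~\cite{RR} of the normalized set cannot be computed to accuracy $\varepsilon$ from such a stream with $\mathrm{poly}(1/\varepsilon,\log D)$ bits.

\subsection{The Range of Set Sizes}

The logarithmic rate is caused by unequal sizes. Since the size ratios reported in~\cite{LK11} are substantial but finite, we also determine how the error depends on their range.

\begin{theorem}\label{thm_range}
Let $g(C)=C$ and let $k$ be sufficiently large. Let $F,G$ be integers with $k^2\le F\le G$ and $D\ge kG^2$, and put $\Lambda=G/F$. If~(\ref{eq_err}) is restricted to sets with sizes in $[F,G]$, then the smallest error of a minwise feature map is, up to absolute constant factors,
\[
\min\big\{(\Lambda/k)^{1/3},\ 1/\ln^2k\big\}.
\]
\end{theorem}

So the rate $k^{-1/2}$ is out of reach even when all sets have the same size, and the logarithmic rate has already set in when $\Lambda=k$.

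\section{Feature Maps for Minwise Hashing}

It is convenient to use exponential hashed values, as in~\cite{Cohen}. For each $j$, add to $\omega$ a sorted sample $E_{j,0}<\dots<E_{j,D-1}$ of $D$ independent standard exponentials. The values $E_{j,\pi_j(x)}$, $x\in\Omega$, are again independent standard exponentials. Their minimum over $S$ is $y_j(S)=E_{j,z_j(S)}$, which can be computed from the sketch. Hence $|S|\,y_j(S)$ is a standard exponential, and
\begin{equation}\label{eq_collision}
\Prob\big(z_j(S_1)=z_j(S_2),\ y_j(S_1)\in dt\big)=a\,e^{-Ut}\,dt.
\end{equation}
This is nearly linear in $a$ when $Ut$ is small. A set of size $f$ should therefore use hashed values below $1/f$. It rarely has any below $1/(kf)$. On a logarithmic scale, this leaves a window of length $\ln k$ whose position depends on $f$. We choose the weights in the window to change as little as possible under a shift.

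For $L>0$, let $\psi(x)=\sqrt{2/L}\,\sin(\pi x/L)$ on $[0,L]$, and $\psi=0$ elsewhere. Then $\int\psi^2=1$ and $\int(\psi')^2=\pi^2/L^2$. The overlap $\rho_L(s)=\int\psi(x)\psi(x+s)\,dx$ therefore satisfies
\begin{equation}\label{eq_overlap}
0\le1-\rho_L(s)=\frac12\int\big(\psi(x+s)-\psi(x)\big)^2dx\le\frac{\pi^2s^2}{2L^2}.
\end{equation}
The function $\rho_L$ is Bohman's window~\cite{Bohman}. Spreading a unit vector over many scales, so that it is almost invariant under scaling, is also the idea behind embezzling states~\cite{vDH}.

In this section we assume $f_1\ge f_2$ and put $s=\ln(f_1/f_2)$. Since $a\le f_2$, we have $C\le e^{-s/2}$.

\subsection{The Sine Estimator}

\begin{lemma}\label{lem_sine}
Let $k\ge2$, $L=\ln k$, $\beta=(2\pi/(eL))^2$ and $w(u)=\psi(-\ln u)/\sqrt u$. Let $\sigma_j(z)$ be independent uniform signs. Define $\Phi(S)\in\mathbb R^{k+1}$ by
\[
\Phi(S)_0=\sqrt\beta,\qquad \Phi(S)_j=k^{-1/2}\,\sigma_j(z_j(S))\,w\big(|S|\,y_j(S)\big),\quad 1\le j\le k.
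\]
For $g(C)=C$, the error of $\Phi$ is at most $(2\pi/e)^2/\ln^2k+18\pi^2/\ln^3k$.
\end{lemma}

\pf Let $\kappa^2=2\pi^2/L^3$, so that $\psi(x)\le\kappa\min\{x,L-x\}$ on $[0,L]$. Terms with different minima have mean zero. By~(\ref{eq_collision}) and the substitution $x=-\ln(f_1t)$,
\[
E\ip{\Phi(S_1)}{\Phi(S_2)}=\beta+C\int\psi(x)\psi(x+s)\exp\big(-(U/f_1)e^{-x}\big)\,dx.
\]
Since $U\le2f_1$, deleting the exponential factor changes this by at most
\[
2\kappa^2C\int_0^\infty x(x+s)e^{-x}dx=2\kappa^2C(2+s)\le4\kappa^2.
\]
What remains is $C+\beta-C(1-\rho_L(s))$. The maximum of $s^2e^{-s/2}$ is $16/e^2$, so~(\ref{eq_overlap}) gives $0\le C(1-\rho_L(s))\le2\beta$. The bias is thus at most $\beta+4\kappa^2$ in absolute value.

The $k$ terms are independent. By the Cauchy--Schwarz inequality, the variance is at most
\[
\frac1k\int_0^\infty w(u)^4e^{-u}du\le\frac1k\int_0^L\psi(x)^4e^xdx\le\frac{\kappa^4}{k}\int_0^L(L-x)^4e^xdx\le24\kappa^4.
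\]
Hence the error is at most $\beta+9\kappa^2$. $\Box$

\subsection{General Kernels}

\begin{lemma}\label{lem_general}
There is a minwise feature map with error at most $(\pi^2\Gamma(g)+o(1))/\ln^2k$, uniformly in $D$. With $2k$ permutations, the same bound can be achieved without knowing the set sizes.
\end{lemma}

\pf Put $\tau=e^{-\sqrt{\ln k}}$, $L=\ln(k\tau^3)\sim\ln k$ and $\beta=\pi^2\Gamma(g)/L^2$. Let $\psi_f(t)=\psi(\ln(\tau/(ft)))$, which vanishes unless $1/(k\tau^2)\le ft\le\tau$. Let $u_t(S)$ be the indicator vector of the set $\{(j,z_j(S)):y_j(S)\le t\}$, scaled to unit length, or zero if that set is empty. Define
\[
\Phi(S)=\sqrt{g_0+\beta}\ \oplus\ \Big(t\mapsto\psi_{|S|}(t)\bigoplus_{m\ge1}\sqrt{g_m}\,u_t(S)^{\otimes m}\Big),
\]
where the second component lies in $L^2(dt/t)$. With $\hat C_t=\ip{u_t(S_1)}{u_t(S_2)}\in[0,1]$,
\begin{equation}\label{eq_general}
\ip{\Phi(S_1)}{\Phi(S_2)}=g_0+\beta+\int_0^\infty\psi_{f_1}(t)\psi_{f_2}(t)\big(g(\hat C_t)-g_0\big)\frac{dt}t.
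\end{equation}

Fix $t$ in both supports. Let $n_i$ count the indices $j$ with $y_j(S_i)\le t$, and let $n_{12}$ count those for which, in addition, the two minima agree. These counts are binomial, with success probabilities $1-e^{-f_it}$ and $R(1-e^{-Ut})$. Put $Y_i=n_i/(ktf_i)$ and $Y=n_{12}/(kt\sqrt{f_1f_2})$. All three have variance at most $\tau^2$. Also $|EY_i-1|\le\tau/2$ and $|EY-C|\le\tau$. Since $Y=\hat C_t\sqrt{Y_1Y_2}$,
\[
|\hat C_t-C|\le|Y-C|+|Y_1-1|+|Y_2-1|,
\]
so $\hat C_t-C$ has root mean square at most $5\tau$.

Let $p\in(0,1]$ be a H\"older exponent of $g$. By Minkowski's inequality, replacing $\hat C_t$ by $C$ in~(\ref{eq_general}) costs $O(\tau^p)=o(L^{-2})$ in root mean square. What remains is
\[
g(C)+\beta-(g(C)-g_0)(1-\rho_L(s)).
\]
The subtracted term lies in $[0,2\beta]$, by~(\ref{eq_overlap}) and $s\le2\ln(1/C)$. This proves the first claim.

The size enters only through $\psi_{|S|}$. For the second claim, replace it there by $\hat f=k/\sum_{j=k+1}^{2k}y_j(S)$. By Chebyshev's inequality, $|\ln(\hat f/|S|)|\le\tau$ except with probability $O(1/(k\tau^2))$. The exceptional event is negligible because $\|\Phi\|^2\le1+\beta$ always. Otherwise, condition on the two estimates and repeat the argument. The endpoints of the supports move by factors of at most $e^\tau$, and $s$ moves by at most $2\tau$. Since $(g(C)-g_0)s\le2C\ln(1/C)\le1$, the bound changes by $o(L^{-2})$. $\Box$

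\subsection{Sets of Comparable Sizes}

If the sizes lie in a known range, all sets can use the same threshold.

\begin{lemma}\label{lem_threshold}
Suppose the sizes lie in $[F,G]$, with $\Lambda=G/F\le k$. Let $\tau=(\Lambda/k)^{1/3}$ and $t=\tau/G$. For $g(C)=C$, the map
\[
\Phi(S)_j=\frac{\sigma_j(z_j(S))\,1\{y_j(S)\le t\}}{\sqrt{kt|S|}},\qquad1\le j\le k,
\]
has error at most $\sqrt2\,\tau$.
\end{lemma}

\pf By~(\ref{eq_collision}), the mean of the inner product is $C(1-e^{-Ut})/(Ut)\in[C-\tau,C]$. Its variance is at most $f_2t/(kt^2f_1f_2)\le\Lambda/(k\tau)=\tau^2$. $\Box$

\section{Lower Bounds}

To each size $f$ we attach one vector $V_f$, which describes how a scheme treats random sets of that size. Accuracy on nested sets forces $V_f$ to move slowly as $\ln f$ grows. Limited memory forces $V_f$ and $V_{f'}$ to be almost orthogonal once $f/f'$ is much larger than $B$. Comparing these two requirements gives Theorem~\ref{thm_bits}.

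\subsection{Random Sets and the Classical Orthogonal Decomposition}\label{sec_review}

Fix a $B$-bit scheme with error $\varepsilon$. Extend $\mathrm{Dec}$ by zero to arguments that never occur, and replace its value by zero whenever the squared norm exceeds $2$. Applying~(\ref{eq_err}) to two identical inputs shows that, for each input, this replacement has probability at most $\varepsilon^2$. The modified scheme has mean absolute error at most $\varepsilon+2\varepsilon^2$ and mean square error at most $3\varepsilon^2$.

For a tuple $X\in\Omega^f$, put
\[
\Phi_f(X)=\mathrm{Dec}\big(\omega,M(\omega,\{X_1,\dots,X_f\}),\emptyset,f\big).
\]
This is a symmetric function of $X$ with $\|\Phi_f\|^2\le2$. We only use sizes $f\le\sqrt{D/B}$, and we build each pair of inputs from at most $2\sqrt{D/B}$ independent uniform points. These points are distinct except with probability at most $2/B$. The \emph{nominal cosine} of the pair is the cosine it has when they are distinct. On the exceptional event the error is at most $3$. So, relative to $g$ of the nominal cosine,
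\begin{equation}\label{eq_eta}
\text{mean absolute error}\le\eta:=\varepsilon+2\varepsilon^2+6/B,\qquad\text{mean square error}\le3\varepsilon^2+18/B.
\end{equation}

Let $\mu$ be the uniform measure on $\Omega$. For fixed $\omega$, the Hoeffding decomposition (see~\cite[Chapter 8]{ODonnell}) is
\[
\Phi_f(X)=\sum_{I\subseteq\{1,\dots,f\}}\phi_{f,|I|}(X_I),\qquad\phi_{f,|I|}(X_I)=\sum_{J\subseteq I}(-1)^{|I\setminus J|}E[\Phi_f\mid\omega,X_J].
\]
Each $\phi_{f,m}$ is symmetric, has mean zero in each of its $m$ arguments, and is bounded pointwise by $2^m\sqrt2$. Put
\[
v_{f,m}=\binom fm^{1/2}\phi_{f,m},
\]
with $v_{f,m}=0$ for $m>f$. We regard $\phi_{f,m}$ and $v_{f,m}$ as elements of the $L^2$ space of vector-valued functions of $(\omega,x_1,\dots,x_m)$. This space does not depend on $f$. Orthogonality gives $\sum_m\|v_{f,m}\|^2\le2$ and the following two identities.

First, obtain $Y$ from a uniform $X$ by keeping each coordinate independently with probability $c$, and redrawing it otherwise. The nominal cosine is the fraction of coordinates kept, and
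\begin{equation}\label{eq_noise}
E\ip{\Phi_f(X)}{\Phi_f(Y)}=\sum_{m\ge0}c^m\|v_{f,m}\|^2.
\end{equation}
Second, let $X$ consist of the first $f$ coordinates of a uniform $X'\in\Omega^{f'}$. The nominal cosine is $\sqrt{f/f'}$, and
\begin{equation}\label{eq_nested}
E\ip{\Phi_f(X)}{\Phi_{f'}(X')}=\sum_{m\ge0}\lambda_m\ip{v_{f,m}}{v_{f',m}},\qquad\lambda_m=\sqrt{\binom fm\Big/\binom{f'}m},
\end{equation}
where $\lambda_m=0$ for $m>f$.

\subsection{Nearby Sizes and Distant Sizes}

Fix $c\in(0,1)$ with $(g(c)-g_0)\ln^2c=\Gamma(g)$, and define
\[
V_f=\bigoplus_{m\ge1}c^{m/2}\,v_{f,m}.
\]
Implied constants in this subsection and the next may depend on $c$.

\begin{lemma}\label{lem_near}
If $f\ge B$, then $\|V_f\|^2=g(c)-g_0+O(\eta+B^{-1/2})$. If in addition $\sqrt{f/f'}=c+O(1/B)$, then
\[
\|V_f-V_{f'}\|^2\le4\eta+O(B^{-1/2}).
\]
\end{lemma}

\pf Since $g$ is increasing and convex, with values in $[0,1]$, we have $|g(x)-g(c)|\le|x-c|/(1-c)$. The nominal cosine in~(\ref{eq_noise}) has mean $c$ and variance at most $1/f$. Hence
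\begin{equation}\label{eq_same}
\Big|\sum_{m\ge0}c^m\|v_{f,m}\|^2-g(c)\Big|\le\eta+O(B^{-1/2}).
\end{equation}
Redrawing all coordinates gives $|\,\|v_{f,0}\|^2-g_0|\le\eta$, and the first claim follows.

Let $c'=\sqrt{f/f'}$. For $m\le f$ we have $\lambda_m^2=\prod_{i<m}(f-i)/(f'-i)$. It follows that $c'^m(1-m^2/f)\le\lambda_m\le c'^m$ for all $m$, so $\sup_m|\lambda_m-c^m|=O(1/B)$. Now~(\ref{eq_nested}) gives
\[
\sum_{m\ge0}c^m\ip{v_{f,m}}{v_{f',m}}\ge g(c)-\eta-O(1/B).
\]
Together with~(\ref{eq_same}) for $f$ and $f'$, this shows that $\sum_{m\ge0}c^m\|v_{f,m}-v_{f',m}\|^2\le4\eta+O(B^{-1/2})$. $\Box$

\medskip
The next lemma is the only place where the length of the message is used.

\begin{lemma}\label{lem_far}
Let $m\ge1$, let $f$ be even, and let $2m\le f'\le f$. There is a constant $K_m$, depending only on $m$, such that
\[
|\ip{v_{f,m}}{v_{f',m}}|\le K_m\Big(\sqrt\eta+(Bf'/f)^{m/2}\Big).
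\]
\end{lemma}

\pf See Appendix~\ref{app_far}. $\Box$

\medskip
We also need an approximate form of Bohman's extremal theorem~\cite{Bohman}.

\begin{lemma}\label{lem_speed}
Consider a sequence of instances, each consisting of integers $n,N$, a number $\Delta$, and vectors $W_0,\dots,W_{N-1}$ in a real Hilbert space with $\|W_{i+1}-W_i\|\le\Delta$. Suppose that along the sequence
\[
n\to\infty,\qquad N/n\to\infty,\qquad\max_i\big|\|W_i\|-1\big|\to0,\qquad\max_{|i-j|\ge n}|\ip{W_i}{W_j}|\to0.
\]
Then $\liminf n\Delta\ge\pi$.
\end{lemma}

\pf See Appendix~\ref{app_speed}. $\Box$

\subsection{Combining the Bounds}

\noindent\textbf{Proof of Theorem~\ref{thm_bits}:}\ \
We may assume $\varepsilon\le\pi^2\Gamma(g)/\ln^2B$, so that $\eta=\varepsilon+o(1/\ln^2B)$. Take the sizes $f(i)=2\lceil Bc^{-2i}\rceil$ for $0\le i<N$, where $N$ is as large as $f(N-1)\le\sqrt{D/B}$ allows. Put
\[
n=\Big\lceil\frac{\ln(B\ln B)}{2\ln(1/c)}\Big\rceil,\qquad W_i=\frac{V_{f(i)}}{\sqrt{g(c)-g_0}}.
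\]
Then $N/n\to\infty$, because $\ln D/\ln B\to\infty$. If $j-i\ge n$, then $Bf(i)/f(j)=O(1/\ln B)$. For each fixed $m_0$, Lemma~\ref{lem_far} shows that the degrees $m\le m_0$ contribute $o(1)$ to $\ip{V_{f(i)}}{V_{f(j)}}$, uniformly over these pairs. The other degrees contribute at most $2c^{m_0}$ in absolute value. Hence these inner products tend to zero uniformly. Lemmas~\ref{lem_near} and~\ref{lem_speed} now give
\[
4\eta+O(B^{-1/2})\ge(g(c)-g_0)\frac{\pi^2-o(1)}{n^2}=\frac{4\pi^2\Gamma(g)-o(1)}{\ln^2B}.\qquad\Box
\]

\noindent\textbf{Proof of Theorem~\ref{thm_main}:}\ \
The upper bound is Lemma~\ref{lem_general}. For the lower bound, restrict attention to a fixed subset of $\Omega$ with $D'=\min\{D,\lceil k^{\ln k}\rceil\}$ elements. Let the message list the first element of $A$ under each permutation. It has $B=k\lceil\log_2(D'+1)\rceil$ bits, and together with $\omega$ and $A'$ it determines the sketch of $A\cup A'$. Since $\ln B\sim\ln k$ and $\ln D'/\ln B\to\infty$, Theorem~\ref{thm_bits} applies. $\Box$

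\medskip
This argument allows any dependence among the permutations. It applies equally to bottom-$k$ sketches, one permutation hashing and $b$-bit minwise hashing.

\medskip
\noindent\textbf{Proof of Corollary~\ref{cor_stream}:}\ \
Feed $A$ and then $A'$ to the algorithm, and let $M$ be its memory after $A$. This is a scheme. For fixed $0<\delta<\pi\sqrt{\Gamma(g)}$, Theorem~\ref{thm_bits} with $B=\lfloor\exp((\pi\sqrt{\Gamma(g)}-\delta)/\sqrt\varepsilon)\rfloor$ shows that $B$ bits do not suffice for small $\varepsilon$. The second part of Lemma~\ref{lem_general} gives the upper bound, with $O(k\log D)$ bits. $\Box$

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm_range}:}\ \
Lemmas~\ref{lem_sine} and~\ref{lem_threshold} give the upper bound. For the lower bound, see Appendix~\ref{app_range}. $\Box$

\section{Conclusion}

When set sizes are known and any estimator is allowed, resemblance and intersection are interchangeable targets for minwise hashing. When the estimator must be an inner product, they are not. The resemblance keeps its error $O(k^{-1/2})$, while the intersection and the H\"older continuous dot-product kernels have error of order $1/\ln^2k$. Sine weights on the logarithms of the hashed values achieve the best constant, and no sketch of comparable size that tolerates repeated elements does better.

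These results are asymptotic and worst-case, and we make no numerical claim for the values of $k$ used in practice. They concern a single map that is applied to both sets and is chosen before the data are seen. They do not rule out separate maps for queries and data, or an embedding fitted to a given corpus. We have not determined the leading constant in Theorem~\ref{thm_range}.

\appendix

\section{Proof of Lemma~\ref{lem_far}}\label{app_far}

Write $f=2n$. Draw independent uniform points $X_i^+,X_i^-,X_i^0\in\Omega$ and independent uniform signs $\alpha_i,\theta_i$, for $1\le i\le n$. Let $\mathcal X$ denote the collection of points. The two parts of the input are
\[
A=\{X_i^{\alpha_i}:1\le i\le n\},\qquad A'=\{X_i^0:\theta_i=+1\}\cup\{X_i^+,X_i^-:\theta_i=-1\}.
\]
Note that $A$ does not depend on $\theta$ and $A'$ does not depend on $\alpha$. Let $\tilde X\in\Omega^f$ be the tuple whose $i$th pair of entries is $(X_i^{\alpha_i},X_i^0)$ if $\theta_i=+1$, and $(X_i^+,X_i^-)$ if $\theta_i=-1$. Given the signs, $\tilde X$ is uniform. Its set of entries is $A\cup A'$.

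Put $M=M(\omega,A)$ and $\Psi=\mathrm{Dec}(\omega,M,A',f)$. The vectors $\Psi$ and $\Phi_f(\tilde X)$ represent the same set. Applying~(\ref{eq_eta}) to their squared norms and to their inner product gives
\begin{equation}\label{eq_close}
E\|\Psi-\Phi_f(\tilde X)\|^2\le4\eta.
\end{equation}

For $I\subseteq\{1,\dots,n\}$ with $|I|=m$, write $\alpha_I=\prod_{i\in I}\alpha_i$, and similarly for other signs. Define
\[
d_I=2^{-m}\sum_{b\in\{\pm1\}^I}b_I\,\phi_{f',m}\big((X_i^{b_i})_{i\in I}\big),\qquad T=\sum_{|I|=m}\theta_I\alpha_Id_I.
\]
Each $d_I$ depends only on $(\omega,\mathcal X)$. It satisfies $\|d_I\|^2\le2\cdot4^m$ pointwise and $E\|d_I\|^2\le\|\phi_{f',m}\|^2$. The characters $\theta_I$ are orthonormal, so
\begin{equation}\label{eq_Tnorm}
E\|T\|^2\le\binom nm\|\phi_{f',m}\|^2.
\end{equation}

We first correlate $T$ with $\Phi_f(\tilde X)$. Fix $I$ and condition on $\theta$. If $\theta_i=-1$ for some $i\in I$, then $\tilde X$ does not depend on $\alpha_i$, and the term for $I$ has mean zero. Otherwise, which happens with probability $2^{-m}$, condition on $\alpha$ as well. For each $i\in I$, the variable $X_i^{\alpha_i}$ appears in $\tilde X$ and $X_i^{-\alpha_i}$ does not. Since $\phi_{f',m}$ has mean zero in each argument, only the summand of $d_I$ with $b=(\alpha_i)_{i\in I}$ survives. By orthogonality of the Hoeffding decomposition, it contributes $2^{-m}\ip{\phi_{f,m}}{\phi_{f',m}}$. Thus
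\begin{equation}\label{eq_signal}
E\ip{\Phi_f(\tilde X)}{T}=4^{-m}\binom nm\ip{\phi_{f,m}}{\phi_{f',m}}.
\end{equation}

Next we correlate $T$ with $\Psi$. Let $\bar\alpha_I=E[\alpha_I\mid\omega,\mathcal X,M]$. We bound these conditional means by the usual hypercontractive argument for short messages, as in~\cite{GKKRW}. Bonami's inequality~\cite[Chapter 9]{ODonnell} states that
\[
\sum_J\delta^{|J|}\hat h(J)^2\le\|h\|_{1+\delta}^2\qquad\text{for all }h:\{\pm1\}^n\to\mathbb R\text{ and }0\le\delta\le1.
\]
Fix $(\omega,\mathcal X)$, so that $M$ is a function of $\alpha$. For a value of $M$ with probability $p>0$, let $h$ be its indicator divided by $p$. Then $\hat h(I)=\bar\alpha_I$ and $\|h\|_{1+\delta}^2\le p^{-2\delta}$. Take $\delta=1/(2B)$ and average over the at most $2^B$ values. By concavity $\sum p^{1-2\delta}\le2^{2\delta B}=2$, so
\[
E\sum_{|I|=m}\bar\alpha_I^2\le2(2B)^m.
\]
Now $\Psi$ is a function of $(\omega,\mathcal X,M,\theta)$, and $\theta$ is independent of $(\omega,\mathcal X,\alpha)$. Therefore
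\begin{equation}\label{eq_memory}
|E\ip\Psi T|=\Big|E\Big\langle\Psi,\sum_{|I|=m}\theta_I\bar\alpha_Id_I\Big\rangle\Big|\le\sqrt2\,\Big(E\sum_{|I|=m}\bar\alpha_I^2\|d_I\|^2\Big)^{1/2}\le3(8B)^{m/2}.
\end{equation}

From~(\ref{eq_close})--(\ref{eq_memory}) we obtain
\[
4^{-m}\binom nm|\ip{\phi_{f,m}}{\phi_{f',m}}|\le2\sqrt\eta\,\binom nm^{1/2}\|\phi_{f',m}\|+3(8B)^{m/2}.
\]
Multiply by $4^m\binom fm^{1/2}\binom{f'}m^{1/2}\big/\binom nm$. The lemma follows from $\|v_{f',m}\|\le\sqrt2$ and the bounds $(r/m)^m\le\binom rm\le r^m$ for $r\ge m$. $\Box$

\section{Proof of Lemma~\ref{lem_speed}}\label{app_speed}

Suppose that $n\Delta\to\xi<\infty$ along a subsequence. Let $W(x)=W_{\lfloor x\rfloor}$ for $0\le x<N$, and $W(x)=0$ otherwise. The function
\[
r(t)=\frac1N\int\ip{W(x)}{W(x+tn)}\,dx
\]
is real and positive definite. By assumption, $r(0)\to1$ and $r(t)\to0$ for $|t|\ge1$. For fixed $t$,
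\[
2(r(0)-r(t))=\frac1N\int\|W(x+tn)-W(x)\|^2dx\le(|t|n+1)^2\Delta^2+\frac{2|t|n}{N}\max_i\|W_i\|^2,
\]
and the right side tends to $\xi^2t^2$. By the Cauchy--Schwarz inequality, it follows that $\limsup|r(t)-r(t')|\le\xi|t-t'|$.

Pass to a further subsequence on which $r$ converges at every rational point. The limit extends to a continuous positive definite function $\rho$ with
\[
\rho(0)=1,\qquad\rho(t)=0\ \text{ for }|t|\ge1,\qquad2(1-\rho(t))\le\xi^2t^2.
\]
By Bochner's theorem, $\rho$ is the characteristic function of a real random variable $\Theta$. By Fatou's lemma, $E\Theta^2\le\xi^2$. Bohman's theorem says that $E\Theta^2\ge\pi^2$, and we include a short proof.

The function $\rho$ is twice continuously differentiable, so $\rho(j)=\rho''(j)=0$ for every nonzero integer $j$. The first equality shows that $\Theta$ is uniform modulo $2\pi$. Together, the two show that $E[(\Theta^2-E\Theta^2)e^{ij\Theta}]=0$ for every integer $j$. Hence $E[\Theta^2\mid\Theta\bmod2\pi]=E\Theta^2$. For $0<\delta<\pi$, the event that $\Theta$ is within $\delta$ of an odd multiple of $\pi$ has positive probability, and on it $\Theta^2\ge(\pi-\delta)^2$. So $E\Theta^2\ge\pi^2$, and $\xi\ge\pi$. $\Box$

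\section{Proof of the Lower Bound in Theorem~\ref{thm_range}}\label{app_range}

If $G>kF$, replace $G$ by $kF$, which does not change the claimed bound. Let $\Phi$ have error $\varepsilon$. Truncate it as in Section~\ref{sec_review}, and define $\Phi_f(X)$ by applying it to the minima of $X$ and the size $f$. Since $D\ge kG^2$, the argument for~(\ref{eq_eta}) bounds the mean square error, relative to the nominal cosine, by $3\varepsilon^2+18/k$. In this appendix we put
\[
\eta=2\varepsilon+5/\sqrt k,
\]
which therefore bounds the root mean square error.

Suppose that $\eta\le c_*/\ln^2k$, where $c_*$ is a sufficiently small absolute constant. We will show that $\eta^3$ is at least an absolute constant times $\Lambda/k$. This suffices, because $k^{-1/2}$ is of smaller order than both $(\Lambda/k)^{1/3}$ and $1/\ln^2k$.

\paragraph{Step 1: the map is nearly linear, and its linear part hardly depends on the size.}
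Let $F\le f\le G$ and $w_m=\|v_{f,m}\|^2$. Equation~(\ref{eq_noise}) with $c=0$, $1$ and $1/2$ gives
\[
w_0\le\eta,\qquad\Big|\sum_mw_m-1\Big|\le\eta,\qquad\frac12-\eta\le\sum_m2^{-m}w_m\le\frac12\sum_mw_m+\frac{w_0}2-\frac14\sum_{m\ge2}w_m.
\]
Consequently,
\begin{equation}\label{eq_linear}
\sum_{m\ge2}w_m\le8\eta,\qquad w_1\ge1-10\eta.
\end{equation}
Let $f\le f'\le\min\{2f,G\}$, $c=\sqrt{f/f'}$ and $w'_m=\|v_{f',m}\|^2$. In~(\ref{eq_nested}) we have $\lambda_0=1$, $\lambda_1=c$, and $0\le\lambda_m\le c$ for $m\ge2$. Hence
\[
c-\eta\le\sum_m\lambda_m\frac{w_m+w_m'}2-\frac c2\|v_{f,1}-v_{f',1}\|^2\le c+\eta-\frac c2\|v_{f,1}-v_{f',1}\|^2.
\]
So $\|v_{f,1}-v_{f',1}\|^2\le6\eta$. At most $\lceil\log_2k\rceil$ such steps lead from $F$ to $G$. For small $c_*$ this gives
\begin{equation}\label{eq_FG}
\|v_{F,1}-v_{G,1}\|\le1/10.
\end{equation}
Let $\nu_f$ be the measure $\|v_{f,1}(\omega,x)\|^2\,\Prob(d\omega)\,\mu(dx)$ on pairs $(\omega,x)$. For every $\omega$ we have $\int\|v_{f,1}(\omega,x)\|^2\mu(dx)\le2$.

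\paragraph{Step 2: the linear part is concentrated on a small set.}
Let $X$ be uniform in $\Omega^G$, with minima $z_1,\dots,z_k$, and put
\[
Z=\{x\in\Omega:\pi_j(x)>z_j\text{ for all }j\},\qquad q(\omega,x)=\Prob(x\in Z\mid\omega).
\]
Reveal $\omega$ and the indices and values of the coordinates of $X$ that lie outside $Z$. This determines the minima, and hence $\Phi_G(X)$. The remaining coordinates, $N_Z$ in number, are conditionally independent and uniform on $Z$. With $\phi=\phi_{G,1}$, inequality~(\ref{eq_linear}) gives
\[
8\eta\ge E\Big\|\Phi_G(X)-\phi_{G,0}-\sum_i\phi(X_i)\Big\|^2\ge E\big[N_Z\,\mathrm{Var}_Z(\phi)\big].
\]
Here $\mathrm{Var}_Z$ is the variance under the uniform distribution on $Z$, or zero if $Z$ is empty. Since $\int\phi\,d\mu=0$,
\[
\mathrm{Var}_Z(\phi)\ge\mu(Z)^2\,\mathrm{Var}_Z(\phi)=\mu(Z)\int_Z\|\phi\|^2d\mu-\Big\|\int_{Z^c}\phi\,d\mu\Big\|^2\ge\int_Z\|\phi\|^2d\mu-\mu(Z^c)\int\|\phi\|^2d\mu.
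\]
For each $\omega$, we have $N_Z\ge G-k\ge G/2$ unless two coordinates coincide, which has probability at most $1/k$. Also $E[\mu(Z^c)\mid\omega]\le k(1/G+1/D)\le2/k$. It follows that
\begin{equation}\label{eq_q}
\int q\,d\nu_G\le16\eta+6/k\le17\eta.
\end{equation}

Put $\tau=6800\eta$, which lies in $[k^{-1/2},1]$, and $u_j(x)=G\pi_j(x)/D$. Let $H=H(\omega)$ consist of the points $x$ such that $u_j(x)<\tau$ for some $j$, or $u_j(x)<2\ln k$ for two different $j$. For $x\notin H$, a union bound gives
\[
q(\omega,x)\ge1-\sum_je^{-u_j(x)}\ge1-e^{-\tau}-1/k\ge\tau/4.
\]
By~(\ref{eq_q}), $\nu_G(x\notin H)\le1/100$. By~(\ref{eq_FG}) and the triangle inequality, $\nu_F(x\notin H)\le1/25$.

The permutations are independent and $G\ge k^2$, so for large $k$
\[
E\mu(H)\le k\Big(\frac\tau G+\frac1D\Big)+k^2\Big(\frac{2\ln k}G+\frac1D\Big)^2\le\frac{2k\tau}G.
\]
Let $h=200k\tau/G$, and replace $H$ by the empty set whenever $\mu(H)>h$. This happens with probability at most $1/100$, so it removes $\nu_F$-mass at most $1/50$. Using~(\ref{eq_linear}), we now have
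\begin{equation}\label{eq_H}
\mu(H)\le h\le1/4\ \text{ for every }\omega,\qquad\nu_F(x\in H)\ge3/4.
\end{equation}

\paragraph{Step 3: concentration on a small set causes variance.}
Fix $\omega$, let $\delta=\min\{1/4,(6Fh)^{-1/2}\}$, and define two distributions on $\Omega^2$:
\[
P(x,y)=\frac{1\{x=y\}}{2D}+\frac1{2D^2},\qquad Q(x,y)=P(x,y)+\delta\Big(\frac{1\{x=y\in H\}}D+\frac{r(x,y)}{D^2}\Big),
\]
where $r(x,y)=\mu(H)-1_H(x)-1_H(y)$. The function $Q$ is nonnegative because $\delta\le1/4$, and both of its marginals are uniform. Using $(a_1+a_2)^2/(b_1+b_2)\le a_1^2/b_1+a_2^2/b_2$ on the diagonal,
\[
\sum_{x,y}\frac{(Q-P)^2}P\le2\delta^2\mu(H)+2\delta^2\int r^2\,d(\mu\times\mu)\le6\delta^2h.
\]
Draw $\omega$, and then draw $F$ independent pairs $(X_i,Y_i)$ from $P$ or from $Q$. The likelihood ratio of the second experiment to the first has second moment at most $(1+6\delta^2h)^F\le e$ under the first.

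Let $K=\ip{\Phi_F(X)}{\Phi_F(Y)}$, and let $\hat C$ be the fraction of indices with $X_i=Y_i$. Under $P$, the inputs are independent of $\omega$, and they are distributed as in~(\ref{eq_noise}) with $c=1/2$. Moreover, $\hat C$ always lies in $[0,1]$ and equals the nominal cosine when the independently drawn points are distinct. Hence $E_P(K-\hat C)^2\le\eta^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq_change}
E_Q(K-\hat C)-E_P(K-\hat C)\le(\sqrt e+1)\eta\le3\eta.
\end{equation}

For real functions $\chi,\chi'$ on $\Omega$ with mean zero, $\sum_{x,y}Q(x,y)\chi(x)\chi'(y)=\int(\frac12+\delta1_H)\chi\chi'\,d\mu$. Applying this in each coordinate of the Hoeffding decomposition gives
\[
E_QK=\sum_{m\ge0}E\int\prod_{i=1}^m\Big(\frac12+\delta1_H(x_i)\Big)\|v_{F,m}(\omega,x)\|^2\,\mu^m(dx)\ \ge\ E_PK+\delta\,\nu_F(x\in H).
\]
On the other hand, $E_Q\hat C-E_P\hat C=\delta(1-1/D)E\mu(H)\le\delta h$. With~(\ref{eq_H}) and~(\ref{eq_change}), we obtain $\delta\le6\eta$. Since $6\eta<1/4$, we must have $\delta=(6Fh)^{-1/2}$. Therefore
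\[
1\le216\,Fh\,\eta^2=216\cdot200\cdot6800\cdot\frac{k\eta^3}{\Lambda}.\qquad\Box
\]

\end{document}
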